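# A Short Proof that the Dynamic Programming Expansion of the 2-Exchange Neighborhood is the Weak Dynasearch Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The dynamic programming expansion of a neighborhood for the traveling salesman problem consists of all tours that can be assembled from the Held-Karp states of its members. Ergun and Orlin proved that, with the first city held fixed, the expansion of the 2-exchange neighborhood consists exactly of the tours obtained by reversing pairwise disjoint segments. We give a short, self-contained proof that yields both inclusions at once. We draw each state as an arc between two sets of cities, so that each reversal becomes a path, and we observe that these paths meet only at their endpoints. The same argument applies to any set of 2-exchanges, or any set of swaps, taken together with the current tour.

**Subject classifications:**

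Traveling Salesman: exponential neighborhoods.

Dynamic Programming: restrictions of the Held-Karp recursion.

## Section 1. Introduction

A local search algorithm for the traveling salesman problem (TSP) repeatedly looks for a shorter tour in a neighborhood of the current one. Very large scale neighborhood search uses neighborhoods that are too large to list but have enough structure to be searched quickly. Ahuja et al. (2002) survey the subject. The dynasearch neighborhoods of Potts and van de Velde (1995), in which many non-overlapping moves are made at once, are a standard example.

Ergun and Orlin (2003, 2006) proposed a general way to enlarge a neighborhood. One collects the states that its tours use in the dynamic program of Held and Karp (1962), and then admits every tour that uses only those states. The result is called the *dynamic programming expansion*. Their main theorem on this construction, Theorem 9 of the 2003 paper, says that the expansion of the 2-exchange neighborhood is the weak 2-exchange dynasearch neighborhood. All comparisons below refer to that paper.

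Theirs is the only earlier proof known to us. It treats the two inclusions separately and rests on three claims. The first, proved by cases, is that the two neighborhoods use the same states. The second is an explicit list of those states. The third is a criterion, in terms of descents, for a tour to be a compound of reversals. The last two are left to the reader, and a final argument checks the criterion against the list.

This paper makes two contributions.

1. We prove the theorem without these claims, and without case analysis. The proof turns on one observation: in the middle of a reversal, the smallest unvisited city and the largest visited city are the two ends of the segment being reversed.
2. We show that the same proof covers any family of moves that has at most one move per segment, provided that each move rearranges only its own segment and exchanges the two ends of that segment.

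The language of the proof is not new. Representing a permutation by its chain of initial sets is classical. Dallant and Kozma (2026) and Jabal Ameli, Nederlof, and Wang (2026) use it to obtain space-time tradeoffs for the TSP and related problems. Representing compounded moves by paths in an acyclic graph is the usual way to search a dynasearch neighborhood (Ergun 2001, Ahuja et al. 2002). What we add is that the Held-Karp states of the 2-exchanges, drawn as arcs, already form such a graph, with a separate path for each move.

Section 2 gives the definitions. Section 3 proves the theorem and recovers the size and search time of the expansion. Section 4 treats other moves, and Section 5 concludes.

## Section 2. Definitions and Background

**Tours and States**

The cities are $1,\dots,n$, with $n\ge 2$, and $c(k,l)$ is the distance from $k$ to $l$. A *tour* is an ordering $A=\langle a_1,\dots,a_n\rangle$ of the cities with $a_1=1$. Its cost is $c(a_1,a_2)+\dots+c(a_{n-1},a_n)+c(a_n,a_1)$. We number the cities so that the current tour is $\langle 1,\dots,n\rangle$, and we write $P_r=\{1,\dots,r\}$.

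The *states* of $A$ are the pairs
$$(\{a_1,\dots,a_r\},\,a_r),\qquad r=1,\dots,n.$$
All tours share the *initial state* $(\{1\},1)$. A *neighborhood* is a set $N$ of tours. Its *dynamic programming expansion* is
$$\mathrm{Exp}(N)=\{A:\text{ every state of the tour } A \text{ is a state of some tour in } N\}.$$
Ergun and Orlin denote this set by $N_{TSP}[V_{TSP}[N]]$.

**The 2-Exchange and Weak Dynasearch Neighborhoods**

For $2\le i<j\le n$, the *2-exchange* on the segment $[i,j]=\langle i,i+1,\dots,j\rangle$ replaces it by $\langle j,j-1,\dots,i\rangle$. Moves on pairwise disjoint segments are *weakly independent*.

The *2-exchange neighborhood* $N_{EX}$ consists of the tours obtained from the current tour by at most one 2-exchange. The *weak 2-exchange dynasearch neighborhood* $N_{WDS}$ consists of those obtained by zero or more weakly independent 2-exchanges.

A city outside the reversed segments can be counted as a segment of length one. So the tours of $N_{WDS}$ are obtained by cutting $\langle 2,\dots,n\rangle$ into segments and reversing each segment in place.

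## Section 3. The Expansion of the 2-Exchange Neighborhood

**Theorem 1 (Ergun and Orlin).** $\mathrm{Exp}(N_{EX})=N_{WDS}$.

**Proof.** Draw each non-initial state $(S,k)$ as an arc from the set $S\setminus\{k\}$ to the set $S$. A tour is then the same thing as a directed path from $P_1$ to $P_n$ that adds one city at each step, and its non-initial states are the arcs of that path. Thus $\mathrm{Exp}(N_{EX})$ is the set of paths from $P_1$ to $P_n$ in the graph $H$ formed by the arcs of the tours in $N_{EX}$.

For $2\le i\le j\le n$, let $Q_{ij}$ be the path from $P_{i-1}$ to $P_j$ that adds the cities $j,j-1,\dots,i$ in this order. Call these paths *pieces*. By definition, the tours of $N_{WDS}$ are the concatenations of pieces that lead from $P_1$ to $P_n$. Every tour of $N_{EX}$ is such a concatenation, and every piece occurs in some tour of $N_{EX}$. So $H$ is the union of the pieces.

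Let $S$ be an interior node of $Q_{ij}$. Since this piece adds $j$ first and $i$ last,
$$\min(P_n\setminus S)=i<j=\max(S). \tag{1}$$
The inequality shows that $S$ is none of the sets $P_r$, and the equalities show that $S$ determines $i$ and $j$. Hence $S$ lies on no other piece. A path in $H$ can therefore enter a piece only at its first node and leave it only at its last. So the paths from $P_1$ to $P_n$ in $H$ are exactly the concatenations of pieces, that is, the tours of $N_{WDS}$. ♦

For example, let $n=5$. The tour $\langle 1,3,2,5,4\rangle$ is the path
$$P_1\to\{1,3\}\to P_3\to\{1,2,3,5\}\to P_5 .$$
It takes $Q_{23}$ from the tour $\langle 1,3,2,4,5\rangle$ and $Q_{45}$ from the tour $\langle 1,2,3,5,4\rangle$, changing from one to the other at $P_3$.

**The Size of the Expansion and the Time to Search It**

Theorem 1 is of interest because the expansion is exponentially large and yet easy to search. Both facts are known. The tours of $N_{WDS}$ are the layered permutations that fix 1, and layered permutations are counted by compositions (see Bóna and Smith 2016). An $O(n^3)$ search time appears in Theorem 2 of Ergun and Orlin (2003). For completeness, we derive both facts here.

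The *restricted state space graph* has a node for each state of a tour in $N_{EX}$, and a terminal node $t$. It has an arc of cost $c(k,l)$ from $(S,k)$ to $(S\cup\{l\},l)$ whenever $l\notin S$ and both states are nodes. It also has an arc of cost $c(k,1)$ from each node $(P_n,k)$ to $t$.

**Corollary 1.** The expansion of $N_{EX}$ contains $2^{n-2}$ tours. For arbitrary distances, a cheapest one can be found in $O(n^3)$ steps by a shortest path computation in the restricted state space graph.

**Proof.** There are $2^{n-2}$ ways to cut $\langle 2,\dots,n\rangle$ into segments. They give distinct tours, because the reversed segments are the maximal decreasing runs that follow city 1.

The paths from the initial state to $t$ are exactly the lists of states of tours in $\mathrm{Exp}(N_{EX})$, followed by $t$. Each path has the cost of its tour. It remains to bound the size of the graph.

Each non-initial state is an arc of exactly one piece. Name it $(i,j,k)$ if it is the arc of $Q_{ij}$ that adds $k$. If $k>i$, its only successor is $(i,j,k-1)$. If $k=i$, its successors are $(j+1,l,l)$ for $j<l\le n$, or $t$ alone when $j=n$. The initial state has the successors $(2,l,l)$ for $2\le l\le n$.

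Thus $O(n^3)$ states have one successor, and the remaining $O(n^2)$ states have at most $n$ successors each. The graph is acyclic, so it can be built and searched in $O(n^3)$ steps. ♦

## Section 4. Other Neighborhoods

The proof of Theorem 1 did not need a move on every segment. Nor did it use the order of the cities strictly between the two ends of a segment. It therefore gives the following extension.

**Theorem 2.** Let $F$ be any set of segments $[i,j]$ with $2\le i<j\le n$. For each $[i,j]\in F$, fix one ordering $B_{ij}$ of its cities that begins with $j$ and ends with $i$, and call the replacement of $[i,j]$ by $B_{ij}$ a *move*. Let $N$ consist of the tours obtained from the current tour by at most one move. Then $\mathrm{Exp}(N)$ consists exactly of the tours obtained by zero or more weakly independent moves.

**Proof.** Take as pieces the single arcs from $P_{i-1}$ to $P_i$ for $2\le i\le n$ and, for each $[i,j]\in F$, the path from $P_{i-1}$ to $P_j$ that adds the cities in the order $B_{ij}$. The concatenations of pieces from $P_1$ to $P_n$ are the tours obtained by weakly independent moves. The arcs of the tours in $N$ form the union of the pieces. Every interior node of the piece for $[i,j]$ satisfies (1), so it lies on no other piece. Hence the paths from $P_1$ to $P_n$ in the union are exactly the concatenations. ♦

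The choice $B_{ij}=\langle j,j-1,\dots,i\rangle$ covers any set of 2-exchanges, such as those admitted by a candidate list. The choice $B_{ij}=\langle j,i+1,\dots,j-1,i\rangle$ covers any set of swaps.

Neither condition on the orderings can simply be dropped.

1. If $\langle 1,4,3,2,5\rangle$ and $\langle 1,3,4,5,2\rangle$ are in $N$, then $\langle 1,4,3,5,2\rangle$ is in $\mathrm{Exp}(N)$. Here the second move does not exchange the ends of its segment.
2. If $\langle 1,7,4,3,5,6,2\rangle$ and $\langle 1,7,3,4,6,5,2\rangle$ are in $N$, then $\langle 1,7,4,3,6,5,2\rangle$ is in $\mathrm{Exp}(N)$. Here one segment carries two moves.

In each example the two moves overlap, so the third tour is not obtained from them by weakly independent compounding.

## Section 5. Conclusions

When Held-Karp states are drawn as arcs, the expansion of a neighborhood is the set of paths from $P_1$ to $P_n$ in the union of its tours. For 2-exchanges, relation (1) says that a path can pass from one tour to another only between reversals, and this proves the theorem of Ergun and Orlin.

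The examples in Section 4 show that moves whose paths share interior nodes can recombine in further ways. It would be interesting to know whether the extra tours obtained in this manner, for instance by mixing reversals with insertions, lead to better local optima in practice.
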